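# Sharp isoperimetric bounds for the polarization tensor of a clamped boundary region in three-dimensional isotropic elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a small region $\omega$ of the boundary of an elastic body is clamped, the first-order change in a quantity of interest is governed by a $3\times3$ polarization tensor $M(\omega)$. We ask how much can be gained, at equal contour length, by choosing a region other than a disk. The material is three-dimensional, homogeneous and isotropic, and $\omega$ is any bounded Lipschitz planar set. We prove that the disk is the only maximizer of the normal entry, of the trace and of the determinant of $M(\omega)$. In the sense of quadratic forms, $M(\omega)$ never exceeds $1.0144\ldots$ times the tensor of the disk, and this is the best constant independent of Poisson's ratio. Both facts follow from a lower bound for $M(\omega)^{-1}$ in terms of the projections of $\omega$. Finally, we disprove the natural comparison with the scalar problem: for every compressible material, there are smooth convex, nearly circular punches for which the ratio of bonded to frictionless stiffness exceeds Mossakovskii's value for the disk.

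## 1. Introduction

The performance of a mechanical structure depends on where it is held, and the placement of supports is therefore a natural subject for shape and topology optimization. Bonnetier, Brito-Pacheco, Dapogny and Estevez [1] address it with an algorithm that alternately moves the contour of the clamped region $\Gamma_D$ and adds small surface disks to it. Building on the scalar analysis of [2], they formally show that, in three dimensions, a disk of radius $\varepsilon$ at $x_0$ changes the objective by $\varepsilon\,Mu_0(x_0)\cdot p_0(x_0)+o(\varepsilon)$. Here $u_0$ is the displacement, $p_0$ is the adjoint state, and $M$ is a polarization tensor, which they compute numerically.

Their support design problem also penalizes the contour length $\mathrm{Cont}(\Gamma_D)$. This penalty has the same order $\varepsilon$ as the gain, whereas the area of the new region is negligible. The efficiency of a topological step is thus measured by $M(\omega)/\mathrm{Cont}(\omega)$, and one may hope to improve the algorithm by inserting elongated, branched or fragmented regions $\omega$. In the language of contact mechanics, we seek the stiffest bonded flat punch of given perimeter.

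The scalar version of this question is settled. The disk maximizes the Newtonian capacity among planar sets of given perimeter, as shown by Novaga and Ruffini [13] through a Brunn–Minkowski inequality; see also [11]. Luo and Shi [8] obtain this result in all dimensions from the projection bound of Mattila [9]. In elasticity, capacity matrices are a familiar tool for small clamped regions [3], and the bonded circular punch was solved by Mossakovskii [10] and Ufliand [16]. We are not aware of a sharp isoperimetric inequality for them. The forces are vector-valued, their normal and tangential components are coupled, and they oscillate near the contour, so that the maximum principle is not available.

Let $\mu>0$ be the shear modulus, let $\nu\in(-1,\frac12]$ be Poisson's ratio, and set

$$\kappa=3-4\nu,\qquad k=\frac{\kappa-1}{2\log\kappa}\quad(k=\tfrac12\text{ if }\kappa=1),\qquad \eta=\frac{\log\kappa}{2\pi}.$$

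Let $\mathbb D$ be the unit disk and $e_3$ the normal direction. For a bounded Lipschitz open set $\omega\subset\mathbb R^2$ with contour length $2\pi r$, we establish the following.

- We have $M_{33}(\omega)\le 4\mu r/k$ and $M_{11}(\omega)+M_{22}(\omega)\le16\mu r/(1+k)$. Each equality holds only for disks (Theorem 4.1).
- We have $M(\omega)\le\gamma_\nu\, rM(\mathbb D)$, with an explicit constant $\gamma_\nu\le\gamma_{1/2}=1.0144\ldots$. For $\nu=\frac12$, this constant is attained by an ellipse with axis ratio $\sqrt2$ (Theorem 4.2). We do not claim that $\gamma_\nu$ is optimal for each fixed $\nu<\frac12$.
- For $\nu<\frac12$, it follows that no small Lipschitz region concentrating at a given point decreases the compliance, at first order, by more than $1.0145$ times what the disk of equal contour achieves (Corollary 4.3).

The bound on $M_{33}$ would follow from the scalar theorem if bonding never stiffened a punch by a larger factor than it stiffens the disk. We show that this is false for every $\nu<\frac12$ (Corollary 5.2).

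Our argument follows the projection strategy of [8, 9]. The Radon transform was also used by Willis [17] for circular interface cracks. The additional ingredient is that the coupled problem attached to each direction has a minimum which depends only on the length of the projection, and that for the disk these one-dimensional minimizers fit together.

Section 2 defines $M(\omega)$ and justifies its role in the topological derivative. Section 3 contains the projection bound, and Section 4 derives the isoperimetric inequalities. The counterexample occupies Section 5, and Section 6 lists some open questions.

## 2. The polarization tensor of a region of arbitrary shape

This section gathers preliminary material, obtained by standard variational arguments.

**Notation.**

- The plane $\mathbb R^2$ is identified with the boundary of the half-space $H=\{x_3<0\}$. A *region* is a nonempty bounded open subset of $\mathbb R^2$, not necessarily connected.
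- We set $\xi_\theta=(\cos\theta,\sin\theta,0)$ and $\xi_\theta^\perp=(-\sin\theta,\cos\theta,0)$. The mean value over $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ is $\langle\cdot\rangle$.
- The Fourier transform is $\hat\varphi(\xi)=\int e^{-ix\cdot\xi}\varphi(x)\,dx$.

### 2.1. Definition of the tensor

A surface force $\varphi:\mathbb R^2\to\mathbb R^3$ produces the surface displacement $L*\varphi$, where $L$ is the Boussinesq–Cerruti (or Mindlin) kernel. For $i,j\in\{1,2\}$,

$$L_{ij}=\frac{1}{2\pi\mu}\Big(\frac{(1-\nu)\delta_{ij}}{|x|}+\frac{\nu x_ix_j}{|x|^3}\Big),\quad L_{3j}=-L_{j3}=-\frac{1-2\nu}{4\pi\mu}\frac{x_j}{|x|^2},\quad L_{33}=\frac{1-\nu}{2\pi\mu|x|}.$$

The corresponding entries of $\mu|\xi|\hat L(\xi)$ are $\delta_{ij}-\nu\xi_i\xi_j/|\xi|^2$, $\frac i2(1-2\nu)\xi_j/|\xi|$ and $1-\nu$. In polar coordinates $\xi=\rho\,\xi_\theta$, the energy $\mathcal E(\varphi)=\int (L*\varphi)\cdot\varphi$ therefore reads

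$$\mathcal E(\varphi)=\frac1{4\pi^2\mu}\int_0^{2\pi}\!\!\int_0^\infty\Big(\frac\kappa4|\hat\varphi_3+i\hat\varphi\cdot\xi_\theta|^2+\frac14|\hat\varphi_3-i\hat\varphi\cdot\xi_\theta|^2+|\hat\varphi\cdot\xi_\theta^\perp|^2\Big)d\rho\,d\theta.\tag{2.1}$$

It is equivalent to the squared norm of $\dot H^{-1/2}(\mathbb R^2)^3$. Let $X(\omega)$ be the closure of $C_c^\infty(\omega)^3$ in that space. It contains $L^{4/3}(\omega)^3$ by Sobolev's inequality, and it is the space $\widetilde H^{-1/2}(\omega)^3$ used in [1] when $\omega$ is Lipschitz. Since $\omega$ is bounded, the resultant $\int\varphi$ is continuous on $X(\omega)$.

By the Lax–Milgram theorem, for each $d\in\mathbb R^3$ there is a unique $\varphi^d\in X(\omega)$ with $L*\varphi^d=d$ on $\omega$. (The same argument gives the invertibility assumed in [1, §6].) The polarization tensor is defined by $M(\omega)d=\int\varphi^d$. It is symmetric and positive definite, it satisfies $M(r\omega)=rM(\omega)$, and

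$$M(\omega)^{-1}F\cdot F=\min\Big\{\mathcal E(\varphi):\ \varphi\in X(\omega),\ \int\varphi=F\Big\}.\tag{2.2}$$

For $\nu<\frac12$, let $A$ be Hooke's tensor and $e(v)$ the strain. The displacement $v^d\in\dot H^1(H)^3$ generated by $\varphi^d$ is orthogonal, for the elastic energy, to all fields vanishing on $\omega$. Hence it realizes the minimum in

$$M(\omega)d\cdot d=\min\Big\{\int_HAe(v):e(v)\ :\ v\in\dot H^1(H)^3,\ v=d\text{ a.e. on }\omega\Big\}.\tag{2.3}$$

### 2.2. Sensitivity of a quantity of interest

Let $\nu<\frac12$. Consider a smooth bounded domain $\Omega\subset\mathbb R^3$, subjected to smooth loads and clamped on a nonempty open set $\Gamma_D\subset\partial\Omega$. The space $V=\{v\in H^1(\Omega)^3:v=0\text{ on }\Gamma_D\}$ carries the inner product $a(u,v)=\int_\Omega Ae(u):e(v)$.

Let $u_0\in V$ be the displacement and $J(\Gamma_D)=\int_\Omega j(u_0)$, where $j\in C^2(\mathbb R^3)$ has bounded Hessian. The adjoint state $p_0\in V$ solves $a(p_0,v)=-\int_\Omega j'(u_0)\cdot v$ for all $v\in V$.

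We assume that $0$ is interior to the traction-free part of $\partial\Omega$, with outer normal $e_3$. We fix a local diffeomorphism $T$ from $H$ to $\Omega$ with $T(0)=0$ and $\nabla T(0)=\mathrm I$.

**Proposition 2.1.** *For any regions $\omega_m\subset\delta_m\mathbb D$ with $\delta_m\to0$,*

$$J(\Gamma_D\cup T(\omega_m))=J(\Gamma_D)+M(\omega_m)u_0(0)\cdot p_0(0)+o(|M(\omega_m)|).$$

*Proof.* Write $M_m=M(\omega_m)$ and $t_m=|M_m|^{1/2}$, and let $\|\cdot\|$ denote energy norms. Let $\Pi_m$ be the projection onto the orthogonal complement in $V$ of the fields vanishing on $T(\omega_m)$. Thus $\Pi_mz$ has least energy among the fields equal to $z$ on $T(\omega_m)$, and the perturbed displacement is $u_0-\Pi_mu_0$.

*Step 1: We record a compactness property.* Fields vanishing near $0$ are dense in $V$. So a bounded sequence whose $m$-th term is in the range of $\Pi_m$ tends weakly to $0$, hence strongly in $L^2$. In the same way, the minimizers $v_m^d$ in (2.3) are $o(t_m)$ in $L^2$ on bounded subsets of $H$.

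*Step 2: We show that $\|\Pi_mz\|^2=M_mz(0)\cdot z(0)+o(t_m^2)$ if $z\in V$ is Lipschitz near $0$.* We identify fields on $\Omega$ and on $H$ near $0$ through $T$. For fields supported in a small ball $B_\rho$, the two energy norms agree up to a factor $1+O(\rho)$, by Korn's inequality.

Let $0\le\chi\le1$ be a cutoff supported in $B_\rho$ and equal to $1$ near $0$. Put $d=z(0)$, and let $y_m$ be the first component of $v_m^{e_1}$. The field $q_m=\chi y_m(z-d)$ equals $z-d$ on $\omega_m$ for large $m$, and Step 1 gives $\|q_m\|\le(C\rho+o(1))t_m$. Using $\chi v_m^d+q_m$ as a competitor, we obtain

$$\|\Pi_mz\|\le(M_md\cdot d)^{1/2}+(C\rho+o(1))t_m.$$

In particular $\|\Pi_mz\|_{L^2}=o(t_m)$. Using $\chi\Pi_mz-q_m$ in (2.3) then gives the reverse inequality, with the same error. We let $m\to\infty$ and then $\rho\to0$.

*Step 3: We expand the objective.* Taylor's formula yields

$$J(\Gamma_D\cup T(\omega_m))-J(\Gamma_D)=a(\Pi_mp_0,\Pi_mu_0)+O(\|\Pi_mu_0\|_{L^2}^2).$$

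Both $u_0$ and $p_0$ are Lipschitz near $0$ by elliptic regularity. The result follows from Step 2 by polarization. ∎

## 3. A lower bound in terms of the projections of the region

We split the energy into one-dimensional energies in Section 3.1, minimize each of them in Section 3.2, and assemble the results in Section 3.3.

### 3.1. Decomposition of the energy by the Radon transform

Let $R\varphi(\theta,s)=\int_{\mathbb R}\varphi(s\xi_\theta+y\xi_\theta^\perp)\,dy$. We describe a real vector field $g(\theta,s)$ by its *components*

$$z=g\cdot e_3+i\,g\cdot\xi_\theta\in\mathbb C,\qquad b=g\cdot\xi_\theta^\perp\in\mathbb R.$$

Let $\Pi_\pm$ be the projections of $L^2(\mathbb R;\mathbb C)$ onto positive and negative frequencies, and define

$$S=\tfrac\kappa2\Pi_++\tfrac12\Pi_-,\qquad Q(z_1,z_2)=\int z_1\overline{Sz_2}\,ds,\qquad N(g)=Q(z)+\int b^2\,ds,$$

where $Q(z)=Q(z,z)$. Note that $N(g)$ is a function of $\theta$.

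The Fourier transform of $R\varphi(\theta,\cdot)$ is $\rho\mapsto\hat\varphi(\rho\xi_\theta)$. Since $\varphi$ is real, the component $z$ of $R\varphi$ satisfies $|\hat z(\pm\rho)|=|(\hat\varphi_3\pm i\hat\varphi\cdot\xi_\theta)(\rho\xi_\theta)|$ for $\rho>0$. By (2.1) and Plancherel's formula,

$$2\mu\,\mathcal E(\varphi)=\langle N(R\varphi)\rangle.\tag{3.1}$$

So $R$ extends to an isomorphism from $X(\omega)$ onto a closed subspace of $L^2(\mathbb T\times\mathbb R)^3$.

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ in $(\cos\theta,\sin\theta)$. It has dimension $j+1$ and is spanned by the frequencies $j,j-2,\dots$ By density, every $\varphi\in X(\omega)$ satisfies

$$\int R\varphi(\cdot,s)\,s^j\,ds\in\mathcal P_j^3\qquad(j\ge0),\tag{3.2}$$

and the moment of order $0$ equals $\int\varphi$. For the disk, we need the following version of the Helgason–Ludwig range theorem [4].

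**Lemma 3.1.** *Every $g\in L^2(\mathbb T\times(-1,1))^3$ such that $\int gs^j\,ds\in\mathcal P_j^3$ for all $j$ belongs to $R(X(\mathbb D))$.*

*Proof.* We argue on each Cartesian entry. The assumption says that the $j$-th Legendre coefficient of $g$ lies in $\mathcal P_j$. Since the range is closed, we may assume that $g$ is a polynomial in $s$ of degree at most $m$. Such functions $g$ form a space of dimension $\sum_{j\le m}(j+1)$.

If $q(x)$ is a polynomial of degree at most $m$, then $q(x)(1-|x|^2)^{-1/2}$ belongs to $L^{4/3}(\mathbb D)$, and its Radon transform is

$$\int_0^\pi q\big(s\xi_\theta+\sqrt{1-s^2}\cos\alpha\,\xi_\theta^\perp\big)\,d\alpha,\qquad|s|<1.\tag{3.3}$$

This is a polynomial in $s$ of degree at most $m$, and it satisfies (3.2). The two spaces have the same dimension and $R$ is injective, which concludes. ∎

### 3.2. The one-dimensional problem

The next lemma rests on the classical Riemann–Hilbert solution of the plane bonded punch [12]. Its independence of the geometry is akin to the Stein–Weiss identity for the Hilbert transform of a set [14].

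**Lemma 3.2.** *Let $U\subset\mathbb R$ be a nonempty finite union of bounded open intervals. There is a bounded function $f_U$, vanishing outside $U$ and with $\int f_U=|U|$, which has the following properties.*

*(i) For each polynomial $P$, we have $S(f_UP)=kP^\sharp$ on $U$, where $P^\sharp$ is a polynomial with the same leading term as $P$.*

*(ii) If $z\in L^2(\mathbb R;\mathbb C)$ vanishes outside $U$ and $\int z=c$, then*

$$Q(z)=\frac{k|c|^2}{|U|}+Q\Big(z-\frac{c}{|U|}f_U\Big).$$

*Proof.* If $\kappa=1$, take $f_U=\mathbf 1_U$. Otherwise, define

$$C(\zeta)=\frac1{2\pi i}\int_U\frac{ds}{s-\zeta},\qquad\Phi(\zeta)=\kappa^{-C(\zeta)},\qquad\zeta\in\mathbb C\setminus\overline U.$$

Since $|\mathrm{Re}\,C|\le\frac12$, the function $\Phi$ is bounded. By Plemelj's formulas, its boundary values from above and below satisfy $\Phi_-=\kappa\Phi_+$ on $U$, and $\Phi_-=\Phi_+$ outside $\overline U$.

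Set $f_U=(\Phi_--\Phi_+)/\log\kappa$. Cauchy's formula gives

$$\Phi(\zeta)-1=-\frac{\log\kappa}{2\pi i}\int\frac{f_U(s)}{s-\zeta}\,ds,$$

and the terms of order $1/\zeta$ at infinity show that $\int f_U=|U|$.

Let $P^\sharp$ be the polynomial part of $\Phi P$ at infinity. The function $\Psi=\Phi P-P^\sharp$ is bounded by a multiple of $(1+|\zeta|)^{-1}$. It thus belongs to the Hardy spaces of both half-planes, and $\Pi_\pm\Psi_\pm=\Psi_\pm$. Since $(\log\kappa)f_UP=\Psi_--\Psi_+$, we obtain on $U$

$$(\log\kappa)\,S(f_UP)=\tfrac12\Psi_--\tfrac\kappa2\Psi_+=\tfrac{\kappa-1}2P^\sharp.$$

This is (i). Taking $P=1$, we get $Q(z,f_U)=k\int z$ whenever $z$ vanishes outside $U$, and (ii) is Pythagoras' theorem. ∎

For $U=(-1,1)$, the construction gives

$$f(s)=\frac{\sinh\pi\eta}{\pi\eta}\Big(\frac{1-s}{1+s}\Big)^{i\eta}=:f_1(s)+if_2(s),\tag{3.4}$$

where $f_1$ is even and $f_2$ is odd. When $\eta=0$, this is read as $f=1$.

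### 3.3. The projection inequality

Let $w(\theta)$ be the Lebesgue measure of the projection $\{x\cdot\xi_\theta:x\in\omega\}$, and set

$$K(\theta)=k\,\mathrm I+(1-k)\,\xi_\theta^\perp\otimes\xi_\theta^\perp,\qquad\overline K=\langle K\rangle=\mathrm{diag}\big(\tfrac{1+k}2,\tfrac{1+k}2,k\big).$$

**Theorem 3.3.** *Let $\nu\in(-1,\frac12]$. Every region $\omega$ satisfies*

$$M(\omega)^{-1}\ \ge\ \frac1{2\mu}\Big\langle\frac{K}{w}\Big\rangle.\tag{3.5}$$

*Equality holds for disks, and also for all ellipses when $\nu=\frac12$.*

*Proof.* Let $\varphi\in C_c^\infty(\omega)^3$ have resultant $F$. The support of $R\varphi(\theta,\cdot)$ is contained in a finite union of open intervals of total length at most $w(\theta)$. Lemma 3.2 for $z$ and the Cauchy–Schwarz inequality for $b$ give

$$N(R\varphi)\ge\frac{k\big(F_3^2+(F\cdot\xi_\theta)^2\big)+(F\cdot\xi_\theta^\perp)^2}{w(\theta)}=\frac{K(\theta)F\cdot F}{w(\theta)}.\tag{3.6}$$

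We average over $\theta$ and use (3.1). The resulting inequality extends to $X(\omega)$ by density, and (2.2) yields (3.5).

For $\omega=\mathbb D$, equality in (3.6) is realized by the field

$$g=\tfrac12\Big[f_1(s)\big(F_3e_3+(F\cdot\xi_\theta)\xi_\theta\big)+(F\cdot\xi_\theta^\perp)\xi_\theta^\perp+f_2(s)\big(F_3\xi_\theta-(F\cdot\xi_\theta)e_3\big)\Big],\qquad|s|<1.$$

Its moment of order $0$ is $F$, its odd moments lie in $\mathcal P_1^3$, and its other even moments lie in $\mathcal P_2^3$. By Lemma 3.1, $g=R\varphi$ for some $\varphi\in X(\mathbb D)$. So (3.5) is an equality.

Finally, let $\nu=\frac12$ and $\omega=\Lambda\mathbb D$ with $\Lambda$ linear and invertible. By (3.3), the image under $\Lambda$ of the measure $\frac{F}{2\pi}(1-|x|^2)^{-1/2}dx$ has uniform projections. Since $f_U=\mathbf 1_U$ in this case, it realizes equality in (3.6). ∎

In particular, we recover the classical stiffnesses of the bonded circular punch [10, 16]. They give in closed form the tensor computed numerically in [1]:

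$$M(\mathbb D)=4\mu\overline K^{-1}=\mathrm{diag}\Big(\frac{8\mu}{1+k},\frac{8\mu}{1+k},\frac{4\mu}k\Big).$$

## 4. Optimal regions with prescribed contour length

In this section, $\omega$ is a Lipschitz region and $r=\mathrm{Cont}(\omega)/2\pi$. Every line meeting $\omega$ meets $\partial\omega$ at least twice, so Crofton's formula gives

$$\langle w\rangle\le2r.\tag{4.1}$$

Equality holds exactly when $\omega$ is convex. Indeed, if $\omega$ is not convex, some segment with endpoints in $\omega$ leaves $\overline\omega$, and an open set of lines meets $\partial\omega$ at least four times.

We write $B(\omega)=2\mu\langle K/w\rangle^{-1}$, so that (3.5) reads $M(\omega)\le B(\omega)$.

### 4.1. Extremal properties of the disk

**Theorem 4.1.** *For $\nu\in(-1,\frac12]$ and every Lipschitz region $\omega$,*

$$M_{33}(\omega)\le\frac{4\mu r}k,\qquad M_{11}(\omega)+M_{22}(\omega)\le\frac{16\mu r}{1+k}.$$

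*Each equality holds if and only if $\omega$ is a disk. Disks are also the only maximizers of $\mathrm{tr}\,M$ and of $\det M$ at fixed contour length.*

*Proof.* *Step 1: We prove the inequalities.* For $d\in\mathbb R^3$, set $F=\langle K/w\rangle^{-1}d$ and $G=\overline K^{-1}d$. Expanding $\langle w^{-1}K(F-wG)\cdot(F-wG)\rangle\ge0$, we find

$$M(\omega)d\cdot d\le B(\omega)d\cdot d\le2\mu\,\langle wK\rangle G\cdot G.\tag{4.2}$$

For $d\ne0$, the second inequality is strict unless $w$ is a.e. constant. Now $K_{33}=k$ and $K_{11}+K_{22}=1+k$ do not depend on $\theta$. Taking $d=e_1,e_2,e_3$ gives $M_{33}\le2\mu\langle w\rangle/k$ and $M_{11}+M_{22}\le8\mu\langle w\rangle/(1+k)$. We conclude by (4.1).

*Step 2: We identify the equality cases.* We use first moments, as is done for scalar densities in [5, 8]. Assume that $r=1$ and that one of the two equalities holds. Then $\omega$ is convex and $w\equiv2$. The projections are thus intervals $(c(\theta)-1,c(\theta)+1)$, with $c$ continuous.

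Moreover $B(\omega)=M(\mathbb D)$ is diagonal, and $(B(\omega)-M(\omega))d=0$ for $d=e_3$ or for $d=e_1$. Hence the minimizer $\varphi$ in (2.2) with $F=d$ realizes equality in (3.6) for a.e. $\theta$. We apply (3.2) with $j=1$.

- If $d=e_3$, then $R\varphi\cdot e_3=\frac12f_1(s-c(\theta))$. Its first moment is $c(\theta)$, so $c\in\mathcal P_1$.
- If $d=e_1$, then $b=-\frac12\sin\theta$ on the projection. Its first moment $-c(\theta)\sin\theta$ is a quadratic form in $(\cos\theta,\sin\theta)$ which vanishes at $\theta=0$. Again $c\in\mathcal P_1$.

In both cases the support function $1+c$ of $\omega$ is that of a disk.

The statement about the trace follows by addition. The one about the determinant follows from $\det M\le\frac14(M_{11}+M_{22})^2M_{33}$. ∎

**Remark.** For $\nu=\frac12$, the first inequality is the scalar theorem of [11, 13]. For $\nu<\frac12$, minimizing the integrand of (2.1) over the tangential components and applying that theorem gives a weaker bound, in which $k$ is replaced by $\kappa/(1+\kappa)$. This number is the harmonic mean of $\frac12$ and $\frac\kappa2$, whereas the sharp constant $k$ is their logarithmic mean.

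### 4.2. The largest possible gain in an arbitrary direction

We define

$$\gamma_\nu=\big\langle\sqrt{1+\delta\cos\theta}\,\big\rangle^{-2},\qquad\delta=\frac{|1-k|}{1+k}.$$

The mean value in this formula is an even, concave function of $\delta$, so $\gamma_\nu$ increases with $\delta$. Since $\frac12\le k<3/\log7<2$, we have $\delta\le\frac13$, and hence $\gamma_\nu\le\gamma_{1/2}=1.0144\ldots$. For instance, $\gamma_{0.3}=1.0045\ldots$.

**Theorem 4.2.** *Let $\nu\in(-1,\frac12]$.*

*(i) Every Lipschitz region satisfies $M(\omega)\le\gamma_\nu\,rM(\mathbb D)$.*

*(ii) If $\nu=\frac12$, the ellipse $\{x_1^2+x_2^2/2<1\}$ satisfies $M_{11}(\omega)=\gamma_{1/2}\,rM_{11}(\mathbb D)$. No constant smaller than $\gamma_{1/2}$ can replace $\gamma_\nu$ in (i) for all $\nu<\frac12$ simultaneously.*

*(iii) Assume that $k\ne1$, which holds for instance if $\nu\ge0$. If $u,p\in\mathbb R^3$ both have nonzero tangential parts, some ellipse with $r=1$ satisfies $M(\omega)u\cdot p<M(\mathbb D)u\cdot p$.*

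*Proof.* (i) Let $F\neq0$ have tangential part $F'$, and let $q(\theta)=K(\theta)F\cdot F$. For some angle $\theta_0$,

$$q=\langle q\rangle\big(1+\delta'\cos2(\theta-\theta_0)\big),\qquad\delta'=\frac{|1-k|\,|F'|^2}{(1+k)|F'|^2+2kF_3^2}\le\delta.$$

By (3.5), the Cauchy–Schwarz inequality and (4.1),

$$M(\omega)^{-1}F\cdot F\ge\frac{\langle q/w\rangle}{2\mu}\ge\frac{\langle\sqrt q\rangle^2}{2\mu\langle w\rangle}\ge\frac{\langle q\rangle}{4\mu r\gamma_\nu}=\frac{M(\mathbb D)^{-1}F\cdot F}{\gamma_\nu r}.\tag{4.3}$$

Inverting the matrices gives (i).

(ii) For this ellipse and $F=e_1$, we have $w=2\sqrt{1+\sin^2\theta}$, $q=\frac12(1+\sin^2\theta)$ and $\delta'=\delta$. Every inequality in (4.3) is then an equality, and $M(\omega)$ is diagonal by symmetry. The second assertion follows because, by (2.1) and (2.2), $M(\omega)$ and $M(\mathbb D)$ depend continuously on $\nu$.

(iii) Let $\Sigma$ be a trace-free symmetric $2\times2$ matrix, extended by zero to $\mathbb R^3$. Set $\Lambda_t=\mathrm I+t\Sigma$ and $\omega_t=\Lambda_t\mathbb D$. Pushing forward by $\Lambda_t$ maps $X(\mathbb D)$ onto $X(\omega_t)$ and preserves resultants. In the energy, it replaces $\hat L(\xi)$ by $\hat L(\Lambda_t^{-1}\xi)/\det\Lambda_t$. This gives a smooth family of coercive forms on $X(\mathbb D)$, so $t\mapsto M(\omega_t)$ is smooth near $0$.

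The nonnegative matrix $B(\omega_t)-M(\omega_t)$ vanishes at $t=0$, and therefore so does its derivative. From $w=2(1+t\,\Sigma\xi_\theta\cdot\xi_\theta)+O(t^2)$ and $\langle(\Sigma\xi_\theta\cdot\xi_\theta)\,\xi_\theta^\perp\otimes\xi_\theta^\perp\rangle=-\Sigma/4$, we obtain

$$M(\omega_t)=M(\mathbb D)-\frac{4\mu(1-k)}{(1+k)^2}\,t\,\Sigma+O(t^2),\qquad r=1+O(t^2).$$

It remains to choose $\Sigma$ with $\Sigma u\cdot p\ne0$, to take $t$ small with the appropriate sign, and to rescale. ∎

### 4.3. A lower bound for the topological derivative

**Corollary 4.3.** *In the setting of Proposition 2.1, assume that the $\omega_m$ are Lipschitz, with contour lengths $2\pi r_m$. Write $u=u_0(0)$, $p=p_0(0)$ and $M=M(\mathbb D)$. Then*

$$\liminf_{m\to\infty}\frac{J(\Gamma_D\cup T(\omega_m))-J(\Gamma_D)}{r_m}\ \ge\ \frac{\gamma_\nu}2\Big(Mu\cdot p-\sqrt{(Mu\cdot u)(Mp\cdot p)}\Big).$$

*When $p=-u$, as for the compliance, the right-hand side is $-\gamma_\nu Mu\cdot u$, while disks achieve the limit $-Mu\cdot u$.*

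*Proof.* We have $0\le M(\omega_m)\le\gamma_\nu r_mM$, so the remainder in Proposition 2.1 is $o(r_m)$. By polarization, for every $\ell>0$,

$$4M(\omega_m)u\cdot p\ge-\gamma_\nu r_m\,M(\ell u-p/\ell)\cdot(\ell u-p/\ell).$$

We optimize over $\ell$. ∎

## 5. Failure of the comparison with the frictionless problem

The frictionless stiffness $M^{\rm fl}(\omega)$ is the inverse of the least energy of a purely normal force with resultant $e_3$. It is proportional to the Newtonian capacity of $\omega$. The product $(1-\nu)M^{\rm fl}$ does not depend on $\nu$, and $M^{\rm fl}=M_{33}$ when $\nu=\frac12$. Hence

$$\frac{M_{33}(\mathbb D)}{M^{\rm fl}(\mathbb D)}=\frac{1-\nu}k,$$

which is Mossakovskii's factor. We show that it can be exceeded, by computing a second variation at the disk. Related perturbation formulas for a straight interface crack front are found in [6, 7].

### 5.1. Second variation of the normal stiffness

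Let $n\ge2$ be even. For small $t$, let $\omega_{n,t}$ be the smooth convex region with support function $h(\theta)=1+t\cos n\theta$. We set

$$c_j=\prod_{l=1}^j\Big(1+\frac{i\eta}l\Big),\qquad\phi_j=\sum_{l=1}^j\arctan\frac\eta l,\qquad\lambda_n=\frac{|c_{n-1}|^2}{k+|c_{n-1}|^2},$$

so that $c_j=|c_j|e^{i\phi_j}$.

**Theorem 5.1.** *For $\nu\in(-1,\frac12]$ and fixed even $n\geq2$, as $t\to0$,*

$$M_{33}(\omega_{n,t})=\frac{4\mu}k\Big[1-\frac{t^2}2\Big(\frac{n(n-1)}2+\Delta_n\Big)+o(t^2)\Big],$$

*where*

$$\Delta_n=A_n\sin^2\phi_{n-1}+\eta\sin\phi_{n-1}\cos\phi_{n-1},\qquad A_n=(2n-1)\lambda_n-(n-1).$$

*Proof.* The region is centrally symmetric, so $e_3$ is an eigenvector of its tensor. Thus $1/M_{33}$ is the minimum in (2.2) for $F=e_3$.

*Step 1: We transfer the problem to a fixed interval.* Let $g_0=\frac12(f_1e_3+f_2\xi_\theta)$ be the optimal field for the disk. Its components are $(f/2,0)$. For $\varphi\in X(\omega_{n,t})$ with resultant $e_3$, define $v$ by

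$$h(\theta)\,R\varphi(\theta,h(\theta)s)=g_0(\theta,s)+t\,v(\theta,s),\qquad|s|<1.$$

Then $\int v\,ds=0$. The operator $S$ commutes with dilations, so (3.1) and Lemma 3.2 give

$$2\mu\,\mathcal E(\varphi)=\frac k2\Big\langle\frac1h\Big\rangle+t^2\Big\langle\frac{N(v)}h\Big\rangle.\tag{5.1}$$

By (3.2), $h^j\int(g_0+tv)s^j\,ds\in\mathcal P_j^3$. Consequently, any weak $L^2$ limit of such fields $v$ as $t\to0$ belongs to the affine space

$$\mathcal A=\Big\{v:\ \int v\,ds=0,\quad\int vs^j\,ds+j\cos n\theta\int g_0s^j\,ds\in\mathcal P_j^3\ \text{ for all }j\ge1\Big\}.$$

*Step 2: We construct admissible forces $\varphi_t$ whose fields $v$ converge strongly.* We first describe the optimal force for the disk. Write $f_1(s)=2G_1(s^2)$ and $f_2(s)=2sG_2(s^2)$. By (3.4), the $G_i$ are smooth on $[0,1)$, with $|G_i(y)|+(1-y)|G_i'(y)|\le C$. Abel's equation $\int_y^1W_i(\sigma)(\sigma-y)^{-1/2}d\sigma=G_i(y)$ has the solution

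$$W_i(\sigma)=-\frac1\pi\frac d{d\sigma}\Big[\sqrt{1-\sigma}\int_0^1\frac{G_i(1-(1-\sigma)y)}{\sqrt{1-y}}\,dy\Big],$$

and $|W_i(\sigma)|\le C(1-\sigma)^{-1/2}$. The force $\varphi_0(x)=W_1(|x|^2)e_3+W_2(|x|^2)x$ then satisfies $R\varphi_0=g_0$.

The curve $x_t(\alpha)=h(\alpha)\xi_\alpha+h'(\alpha)\xi_\alpha^\perp$ parametrizes $\partial\omega_{n,t}$. Let $\varphi_t$ be the image of the measure $\varphi_0\,dx$ under the bi-Lipschitz map $\rho\xi_\alpha\mapsto\rho x_t(\alpha)$. It lies in $L^{4/3}(\omega_{n,t})^3$ and has resultant $e_3$.

The function $u(\alpha)=x_t(\theta+\alpha)\cdot\xi_\theta/h(\theta)$ is smooth in $(t,\theta,\alpha)$ and equals $\cos\alpha$ for $t=0$. It satisfies $u(0)=1$, $u(\pi)=-1$ and $u'(0)=u'(\pi)=0$. Hence $1-u^2=m\sin^2\alpha$, where $m$ is smooth and equals $1$ for $t=0$. For small $t$, the formula $e^{i\psi}=u+i\sqrt m\sin\alpha$ therefore defines a diffeomorphism $\alpha\mapsto\psi(\alpha)$ of $\mathbb T$ with $u=\cos\psi$. It depends smoothly on $(t,\theta)$ and is the identity for $t=0$. Let $\chi$ be its inverse.

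Since $\rho x_t(\theta+\alpha)\cdot\xi_\theta/h(\theta)=\rho\cos\psi(\alpha)$, the function $s\mapsto hR\varphi_t(\theta,hs)$ is the Radon transform, at angle $\theta$, of the following density on $\mathbb D$:

$$\rho\,\xi_{\theta+\alpha}\longmapsto\chi'(\alpha)\big(W_1(\rho^2)e_3+\rho W_2(\rho^2)\,\xi_{\theta+\chi(\alpha)}\big).$$

The first two $t$-derivatives of this density are bounded by $C(1-\rho^2)^{-1/2}$, whose Radon transform is bounded by (3.3). Therefore $hR\varphi_t(\theta,hs)=g_0+tv^*+O(t^2)$ uniformly, for some bounded $v^*$. By Step 1, $v^*\in\mathcal A$.

*Step 3: We show that*

$$\frac{2\mu}{M_{33}(\omega_{n,t})}=\frac k2\Big(1+\frac{t^2}2\Big)+t^2\min_{v\in\mathcal A}\langle N(v)\rangle+o(t^2).\tag{5.2}$$

Insert $\varphi_t+t\varphi$ into (5.1), where $\varphi\in C_c^\infty(\mathbb D)^3$ has zero resultant. The corresponding fields converge strongly to $v^*+R\varphi$, and these limits are dense in $\mathcal A$ by Lemma 3.1. This proves the upper bound.

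The fields $v$ of the true minimizers are then bounded in $L^2$. The lower bound follows from Step 1 and weak lower semicontinuity.

*Step 4: We reduce to finitely many constraints.* In terms of components, membership in $\mathcal P_j^3$ is preserved by translations in $\theta$ and by the reflection $(z,b)(\theta)\mapsto(z,-b)(-\theta)$. The orthogonal projection

$$(z,b)\longmapsto\big(2\langle z\cos n\theta\rangle\cos n\theta,\ 2\langle b\sin n\theta\rangle\sin n\theta\big)$$

is a superposition of these maps with real weights, and it fixes $g_0\cos n\theta$. So it preserves $\mathcal A$, and it does not increase $\langle N\rangle$. We may thus assume that $v$ has components $(\zeta(s)\cos n\theta,\beta(s)\sin n\theta)$, in which case $\langle N(v)\rangle=\frac12\big(Q(\zeta)+\int\beta^2\big)$.

Put $Z_j=\int\zeta s^j\,ds+\frac j2\int fs^j\,ds$ and $B_j=\int\beta s^j\,ds$. The vector which must belong to $\mathcal P_j^3$ has third entry $\mathrm{Re}\,Z_j\cos n\theta$. Its tangential part, viewed as a complex number, is

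$$\tfrac12(\mathrm{Im}\,Z_j+B_j)\,e^{i(n+1)\theta}+\tfrac12(\mathrm{Im}\,Z_j-B_j)\,e^{-i(n-1)\theta}.$$

The conditions on the parity of the frequencies amount to $\zeta(-s)=\overline{\zeta(s)}$ and $\beta(-s)=-\beta(s)$. Given these, the remaining conditions are

$$Z_j=B_j=0\quad(0\le j\le n-2),\qquad Z_{n-1}=-iB_{n-1}.\tag{5.3}$$

The involution $(\zeta,\beta)\mapsto(\overline{\zeta(-\,\cdot)},-\beta(-\,\cdot))$ preserves both (5.3) and the strictly convex energy. The minimizer under (5.3) alone therefore satisfies the parity conditions, and we may drop them.

*Step 5: We diagonalize with Jacobi polynomials.* Let $P_j=P_j^{(a,-a)}$ and $\varrho(s)=\big(\frac{1-s}{1+s}\big)^a$, first for $0<a<1$. We use the following facts from [15, Chap. 4]. The polynomial $P_j$ has the same leading coefficient as the Legendre polynomial of degree $j$, it is orthogonal to lower degrees for the weight $\varrho$, and

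$$\int_{-1}^1\varrho P_j^2=\frac{2\,\Gamma(j+1+a)\Gamma(j+1-a)}{(2j+1)\,j!^2},\qquad\varrho P_j=\frac{(-1)^j}{2^jj!}\frac{d^j}{ds^j}\big[\varrho\,(1-s^2)^j\big].$$

Since $((1+s)\varrho)'=\varrho-2a\varrho/(1-s)$, integrations by parts give, for $j\ge1$,

$$\int_{-1}^1\varrho\,(1+s)P_j'=2a\int_{-1}^1\frac{\varrho P_j}{1-s}=\frac{2a}{2^j}\int_{-1}^1(1-s)^{a-1}(1+s)^{j-a}=\frac{2\,\Gamma(1+a)\Gamma(j+1-a)}{j!}.$$

The equality of the outer terms, the orthogonality and the norm formula all extend analytically to $|\mathrm{Re}\,a|<1$. We now take $a=i\eta$. Then $f=\varrho/(\Gamma(1+a)\Gamma(1-a))$, $f(-s)=\overline{f(s)}$ and $P_j(-s)=(-1)^j\overline{P_j(s)}$. For $j\geq1$ we obtain $\int f(1+s)P_j'=2\overline{c_j}$ and, by reflection, $\int f(1-s)P_j'=2(-1)^{j-1}c_j$. In summary,

$$\int fP_j^2=\frac{2|c_j|^2}{2j+1}\quad(j\geq0),\qquad\int f\,sP_j'=\overline{c_j}+(-1)^jc_j\quad(j\ge1).\tag{5.4}$$

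By Lemma 3.2 (i), $Q(\zeta,fP_j)=k\int\zeta\,\overline{P_j^\sharp}$. For $l<j$, this gives $Q(fP_j,fP_l)=0$. Since $Q$ is Hermitian, $\int fP_l\overline{P_j^\sharp}=0$ for all $l<j$, and hence $\overline{P_j^\sharp}=P_j$. So the functions $fP_j$ are $Q$-orthogonal, and $Q(\zeta,fP_j)=k\int\zeta P_j$.

It follows that the least value of $Q(\zeta)$ with prescribed $y_j=\int\zeta P_j$, for $0\le j\le n-1$, is

$$\frac k2\sum_{j=0}^{n-1}(2j+1)\frac{|y_j|^2}{|c_j|^2}.$$

Let $\tau$ be the integral of $\beta$ against the Legendre polynomial of degree $n-1$. The least value of $\int\beta^2$ is $\frac{2n-1}2\tau^2$. By (5.4), the constraints (5.3) on $\zeta$ become

- $y_0=0$;
- $y_j=-\mathrm{Re}\,c_j$ for even $j$ and $y_j=i\,\mathrm{Im}\,c_j$ for odd $j$, when $1\le j\le n-2$;
- $y_{n-1}=i(\mathrm{Im}\,c_{n-1}-\tau)$.

We minimize over $\tau\in\mathbb R$ and return to (5.2). This yields $2\mu/M_{33}=\frac k2\big(1+\frac{t^2}2d_n+o(t^2)\big)$, with

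$$d_n=\sum_{j=0}^{n-2}(2j+1)\frac{1+(-1)^j\cos2\phi_j}2+(2n-1)\lambda_n\sin^2\phi_{n-1}.$$

Here the term $j=0$ accounts for the expansion of $\langle1/h\rangle$.

*Step 6: We evaluate the sum.* The numbers $a_j=(j-i\eta)e^{2i\phi_j}$ satisfy $a_j+a_{j+1}=(2j+1)e^{2i\phi_j}$. The alternating sum thus telescopes:

$$\sum_{j=0}^{n-2}(-1)^j(2j+1)\cos2\phi_j=\mathrm{Re}(a_0+a_{n-1})=(n-1)\cos2\phi_{n-1}+\eta\sin2\phi_{n-1}.$$

Together with $\sum_{j=0}^{n-2}(2j+1)=(n-1)^2$, this gives $d_n=\frac{n(n-1)}2+\Delta_n$. ∎

### 5.2. Regions that exceed Mossakovskii's factor

**Corollary 5.2.** *Let $\nu\in(-1,\frac12)$. There are infinitely many even $n$ such that, for all $t\neq0$ small enough depending on $n$ and $\nu$,*

$$\frac{M_{33}(\omega_{n,t})}{M^{\rm fl}(\omega_{n,t})}>\frac{(1-\nu)\log(3-4\nu)}{1-2\nu}.$$

*Proof.* We apply Theorem 5.1 with the given $\nu$, and also with $\nu=\frac12$, for which $\Delta_n=0$. The ratio equals

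$$\frac{1-\nu}k\Big(1-\frac{t^2}2\Delta_n+o(t^2)\Big).$$

It suffices to show that $\Delta_n<0$ infinitely often.

We have $|c_j|^2\to\sinh(\pi\eta)/(\pi\eta)=2k/\sqrt\kappa$, and therefore

$$\frac{A_n}n\longrightarrow\frac{2-\sqrt\kappa}{2+\sqrt\kappa}<\frac13.$$

Since $\eta>0$, the sequence $\phi_j$ increases to infinity. For a large integer $m$, let $n$ be the largest even number with $\phi_{n-1}<m\pi$, and put $x=m\pi-\phi_{n-1}$. Then $0<x\le\phi_{n+1}-\phi_{n-1}\le2\eta/n$. For all large $m$,

$$\Delta_n=\sin x\,(A_n\sin x-\eta\cos x)\le\eta\sin x\,\big(\tfrac23-\cos x\big)<0.\qquad∎$$

**Remark.** These examples oscillate extremely fast. For $\nu=0.3$, we have $k<1$, hence $\lambda_n>\frac12$ and $A_n>\frac12$. It follows that $\Delta_n>0$ as long as $\phi_{n-1}\le\pi-2\eta$. Since $\phi_{n-1}\le\eta(1+\log n)$ and $\pi/\eta>33.5$, this covers every even $n\le10^{13}$.

## 6. Conclusion and perspectives

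For an isotropic body and at equal contour length, the choice of disks in the topological step of [1] leaves very little room for improvement in compliance minimization. Disks are exactly optimal when the displacement is normal to the boundary. In other directions, ellipses do better when $k\ne1$, but no Lipschitz region gains more than $1.45\%$, or $0.46\%$ when $\nu=0.3$.

Three questions remain open. The first is the optimal region for a tangential displacement when $\nu<\frac12$. The second is the description of all attainable tensors $M(\omega)/\mathrm{Cont}(\omega)$, which would give the optimal version of Corollary 4.3 when $p_0$ is not proportional to $u_0$. The third is whether the disk minimizes $M_{33}$ among regions of given area, as it does in the scalar case.
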